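# Sharp Conditions for Parameter Reestimation in Gaussian Segmental Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound is derived for the change in log probability when a gaussian segmental hidden Markov model is replaced by a solution of its reestimation equations. It applies in any dimension, to untied full covariances and orthogonal trajectory bases. It covers the exact likelihood and, subject to a mild lower bound on the new variance ratios, the optimal-target criterion. The bound is attained. It yields a scalar test on the ratios of extra-segmental to intra-segmental variance which guarantees that the probability does not fall, and which is necessary in the worst case over training sets.

For the exact likelihood, let $\ell$ be the mean segment duration divided by the shortest. As $\ell\to\infty$, any solution whose normalised ratios exceed $\log\ell+\log\log\ell+o(1)$ is a global maximum of the auxiliary function. This threshold cannot be lowered by more than $1+o(1)$. When the within-segment scatter is nonsingular, a constrained iteration finds any solution with sufficiently large ratios, with a bound on its asymptotic rate which is independent of dimension.

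## Contents

1. Executive Summary
2. Introduction
3. Gaussian Segmental HMMs
4. Relationship with Random Effects Models
5. Parameter Re-estimation
6. Conclusions

Appendices: A, the matrix inequality; B, the scalar test; C, convergence of the iteration.

## 1 Executive Summary

A segmental hidden Markov model (HMM) has two variances for each state. One describes how the acoustic target changes between segments, and the other how frames scatter about a target. Training involves an auxiliary function which may have several critical points. Solving the reestimation equations can therefore make the model worse.

This paper determines which lower bounds on the ratio of the two variances exclude that outcome. The answer is a single inequality whose coefficients depend on the segment durations but not on the number of acoustic features. For the exact likelihood, the same inequality can certify that a solution is the best one available at the current training step.

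## 2 Introduction

Russell [1] introduced gaussian segmental HMMs and analysed the scalar, constant-target case, scoring each segment at its optimal target. The main claim of [1, §8.1] is that reestimation does not decrease this score if the data are not constant and the new variances satisfy $\bar\gamma_i>\bar\tau_i$. Two questions are left open in [1, §8.2]: whether these conditions are necessary, and what happens when old values are substituted into the implicit equations.

Gales and Young [2] integrated over the target, and Holmes and Russell [3] developed trajectory models. Kim and Smyth [4] gave monotone EM and ECME algorithms for such models. Monotonicity of those algorithms does not tell how a given root of the equations compares with other parameter values.

The present paper makes that comparison, under the assumptions of section 3 and the admissibility condition of section 5.

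**(a) Size of the gain.** The qualitative claim of [1] is replaced by a quantitative bound which is attained (Claims 1 and 2).

**(b) Necessity.** Its variance condition is replaced by one which is sufficient, and necessary in the worst case (Claim 3). A correction is unavoidable here. Under the optimal-target criterion the old model must also be restricted, as section 3.4 shows.

**(c) Global optimality.** Under the exact likelihood, a logarithmic lower bound on the new ratios removes every restriction on the old model (Claim 4).

**(d) Computation.** With a constraint on the ratios and nonsingular within-segment scatter, repeated substitution of old values converges to the constrained optimum. An explicit rate is given for interior solutions (Claim 5).

The ratio test is extended, as a sufficient condition for the exact likelihood, to non-orthogonal trajectory bases in Claim 6.

## 3 Gaussian Segmental HMMs

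### 3.1 Definition of the model

Frames lie in $\mathbb R^p$, and the underlying semi-Markov process has any topology. For each permitted duration $d\ge q$, fix a $d\times q$ matrix $Z_d$ with $Z_d^\top Z_d=dI_q$. Constant targets correspond to $q=1$, and orthogonal polynomials give linear and higher-order trajectories. Put $k=pq$.

Each state has its own parameters $\theta=(\mu,\Gamma,T)$, where $\Gamma$ is $k\times k$, $T$ is $p\times p$, and both are positive definite. On entry to the state a target $c\sim\mathcal N(\mu,\Gamma)$ is drawn. The stacked frames then have distribution $\mathcal N((Z_d\otimes I_p)c,\ I_d\otimes T)$.

Two criteria are treated together, and both are written $P$. For $\varepsilon=0$ the joint density of target and segment is maximised over $c$, as in [1]. For $\varepsilon=1$ it is integrated over $c$, giving the exact likelihood.

### 3.2 Analysis of the state model

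For a segment of duration $d$, let $b\in\mathbb R^k$ be the least squares estimate of $c$, and let $W$ be the $p\times p$ scatter matrix of the residuals. With $C=(I_q\otimes T)/d$, define

$$\hat c=\mu+\Gamma(\Gamma+C)^{-1}(b-\mu),\qquad H=(\Gamma^{-1}+C^{-1})^{-1}.$$

Up to a constant, minus twice the joint log density is

$$\log\det\Gamma+d\log\det T+\operatorname{tr}T^{-1}W+(c-\mu)^\top\Gamma^{-1}(c-\mu)+(b-c)^\top C^{-1}(b-c). \tag{1}$$

The last two terms sum to

$$(b-\mu)^\top(\Gamma+C)^{-1}(b-\mu)+(c-\hat c)^\top H^{-1}(c-\hat c).$$

Maximising the density removes the second of these terms. Integrating replaces it by $-\log\det H$ plus a constant.

### 3.3 Analysis of multi-state models

Let $y$ be a finite training set and $M$ the current model. For a given state, weight each candidate segment by its posterior probability, under $M$, of being a visit to that state. Let $n$ be the total weight, and let $E$ denote the weighted average over segments. States with $n=0$ are ignored. With $m$ the shortest duration of positive weight, put

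$$D=Ed,\qquad \delta=\frac Dq,\qquad \nu=\delta+1-\varepsilon,\qquad v=\frac md,\qquad e=\varepsilon v,\qquad U=\frac{I_q\otimes T}{m}.$$

The **ratios** of $\theta$ are the $k$ eigenvalues of $U^{-1}\Gamma$. In the setting of [1] there is one ratio, $m\gamma/\tau$.

By section 3.2, the state contributes $-nf(\theta)/2$, plus a constant, to the normalised auxiliary function, where

$$f(\theta)=\psi+E\big[(b-\mu)^\top(\Gamma+vU)^{-1}(b-\mu)\big]+\operatorname{tr}T^{-1}EW, \tag{2}$$

$$\psi=E\log\det(\Gamma+eU)+(\nu-1)\log\det U.$$

Suppose that the initial, transition and duration parameters of a model $\bar M$ do not decrease their part of the auxiliary function. Jensen's inequality, used as in [5], gives

$$\log P(y|\bar M)-\log P(y|M)\ \ge\ \frac12\sum_i n_i\big(f_i(\theta_i)-f_i(\bar\theta_i)\big), \tag{3}$$

where $i$ indexes states. Such an $\bar M$ is called a **reestimate** of $M$ if each $\bar\theta_i$ is a critical point of $f_i$.

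The critical point equations follow from the usual EM construction [6, 7]. Compute $\hat c_0$ and $H_0$ from parameters $\theta_0$. Let $G(\theta|\theta_0)$ be the average of (1) at $c=\hat c_0$, plus $\varepsilon E\operatorname{tr}H^{-1}H_0$. Up to a constant,

$$G(\theta|\theta_0)-f(\theta)=E\big[(\hat c_0-\hat c)^\top H^{-1}(\hat c_0-\hat c)+\varepsilon(\operatorname{tr}H^{-1}H_0+\log\det H)\big].$$

This is least at $\theta=\theta_0$. Hence

$$f(\theta)-f(\theta_0)\le G(\theta|\theta_0)-G(\theta_0|\theta_0), \tag{4}$$

and the two sides have the same gradient at $\theta_0$. Differentiating $G$ shows that $\theta$ is critical for $f$ exactly when

$$\begin{aligned}
\mu&=E\hat c,\\
\Gamma&=E\big[(\hat c-E\hat c)(\hat c-E\hat c)^\top+\varepsilon H\big],\\
T&=D^{-1}E\big[W+d\operatorname{tr}_q\{(b-\hat c)(b-\hat c)^\top+\varepsilon H\}\big].
\end{aligned}\tag{5}$$

Here $\operatorname{tr}_q$ sums the $q$ diagonal $p\times p$ blocks.

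For $p=q=1$ and $\varepsilon=0$, the variance equations are (28) and (29) of [1]. The mean equation agrees with (27) of [1] when all durations are equal. In general it differs, because the denominator cleared in deriving (27) depends on the segmentation.

### 3.4 A simple example

Take $p=q=1$, $\varepsilon=0$, and one state whose duration is always 2. Let the training data be the two segments

$$(9+\sqrt{15},\ 9-\sqrt{15}),\qquad(-9+\sqrt{15},\ -9-\sqrt{15}).$$

The values $(\bar\mu,\bar\gamma,\bar\tau)=(0,64,16)$ give $\hat c=\pm8$. They satisfy the reestimation equations of [1] and both of its conditions. At $\mu=0$, up to a constant,

$$f=\log(\gamma\tau^2)+\frac{30}\tau+\frac{162}{\tau+2\gamma}.$$

The new model has $f=\log16384+3$. The old model $(0,1,96)$ has $f<\log9216+2$. Reestimation therefore lowers the score.

## 4 Relationship with Random Effects Models

For $\varepsilon=1$, equation (2) is minus twice a weighted log likelihood of the random coefficient model of Laird and Ware [7]. Even its scalar, constant-target case can be bimodal. Gross, Drton and Petrović [8] exhibit this, and locate the optimum through the roots of a univariate polynomial.

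Zhou, Hu, Zhou and Lange [9] use convexity of the matrix fractional function to construct ascent algorithms, and prove convergence to Karush–Kuhn–Tucker points. Zwiernik, Uhler and Richards [10] study a data-dependent region of concavity for linear covariance models, and show that it contains the optimum with high probability.

The convexity fact used in [9] is also used below, in different coordinates. The conclusion is deterministic and does not require the data to follow the model. It compares a critical point with parameters which may lie outside any region of concavity, without finding the other critical points.

## 5 Parameter Re-estimation

For a given state define

$$g(\rho)=E\frac{1+\rho}{\rho+e},\qquad
\Phi(\rho,r)=\nu\log\Big(1+\frac{g(\rho)}\nu\,\frac{\rho-r}{1+r}\Big)+E\log\frac{r+e}{\rho+e}. \tag{6}$$

These functions involve the data only through the distribution of durations.

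Call $\rho>0$ **admissible** if $g(\rho)\le\nu$. Any larger value is then admissible too. For $\varepsilon=1$ every $\rho$ is admissible, since $g(\rho)\le E(1/v)=D/m\le\nu$. For $\varepsilon=0$ admissibility means $\rho\ge q/D$, which is weaker than the variance condition of [1].

### 5.1 The gain from reestimation

**Claim 1**

*Let $\bar\theta$ be a critical point of $f$ with admissible ratios $\rho_1,\dots,\rho_k$. For every $\theta$, with ratios $r_1,\dots,r_k$,*

$$f(\theta)-f(\bar\theta)\ \ge\ (\mu-\bar\mu)^\top(\Gamma+U)^{-1}(\mu-\bar\mu)+\min_\pi\sum_{l=1}^k\Phi(\rho_{\pi(l)},r_l), \tag{7}$$

*where $\pi$ ranges over permutations. Consequently, if $\bar M$ is a reestimate of $M$ with admissible ratios, and $\Lambda_i$ is the right side of (7) for state $i$, then*

$$\log P(y|\bar M)-\log P(y|M)\ \ge\ \frac12\sum_i n_i\Lambda_i. \tag{8}$$

**Proof**

There are two stages:

- the observations are eliminated by a convexity argument;
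- the remaining matrix expression is reduced to $\Phi$.

*Elimination of the observations.* Put $S=\Gamma+U$ and use the coordinates

$$\xi=(\eta,X,Y)=(S^{-1}\mu,\ S^{-1},\ T^{-1}).$$

The matrix $U^{-1}$ is linear in $Y$, and the parameter space is the convex set $0\prec X\prec U^{-1}$. With $u=Xb-\eta$, the Woodbury identity gives

$$(b-\mu)^\top(\Gamma+vU)^{-1}(b-\mu)=u^\top X^{-1}u+(1-v)\,u^\top\big(U^{-1}-(1-v)X\big)^{-1}u. \tag{9}$$

For $V\succ0$, the function $u^\top V^{-1}u$ exceeds its tangent at $(\bar u,\bar V)$ by

$$(V^{-1}u-\bar V^{-1}\bar u)^\top V(V^{-1}u-\bar V^{-1}\bar u)\ \ge 0.$$

In both terms of (9), $u$ and $V$ are linear in $\xi$, and $1-v\ge0$. The excess for the first term is $(\mu-\bar\mu)^\top X(\mu-\bar\mu)$. The last term of (2) is linear in $Y$. Thus, whether or not $\bar\theta$ is critical,

$$f(\theta)-f(\bar\theta)-\langle\nabla_\xi f(\bar\theta),\xi-\bar\xi\rangle\ \ge\ (\mu-\bar\mu)^\top S^{-1}(\mu-\bar\mu)+\Delta. \tag{10}$$

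Here $\Delta$ is the excess of $\psi$ over its tangent at $\bar\theta$ in the coordinates $(X,U^{-1})$.

*Reduction to $\Phi$.* Regard $\psi$ as a function of arbitrary positive definite $k\times k$ matrices $\Gamma$ and $U$. A simultaneous congruence changes $\psi$ by a constant and acts linearly on $(X,U^{-1})$, so it preserves $\Delta$. It may therefore be assumed that $\bar U=I$ and $\bar\Gamma=\operatorname{diag}(\rho_j)$.

Writing $\Gamma+eU=S-(1-e)U$, the gradients of $\psi$ at this point with respect to $X$ and $U^{-1}$ are found to be $-A$ and $-B$. These are diagonal matrices, with

$$A_j=(1+\rho_j)g(\rho_j)>0,\qquad B_j=\nu-g(\rho_j)\ge0. \tag{11}$$

In particular, $\operatorname{tr}A\bar X+\operatorname{tr}B=k\nu$.

Put $x_l=1/(1+r_l)$. Choose $R$, with columns $R_l$, such that $U^{-1}=RR^\top$ and $X=R\operatorname{diag}(x_l)R^\top$. Then

$$\Delta=J(R)+\sum_lE\log(r_l+e)-\sum_jE\log(\rho_j+e), \tag{12}$$

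where

$$J(R)=\sum_lR_l^\top(x_lA+B)R_l-\nu\log\det RR^\top-k\nu.$$

Appendix A shows that, for some permutation $\pi$,

$$\min_RJ(R)=\nu\sum_l\log\frac{x_lA_{\pi(l)}+B_{\pi(l)}}\nu. \tag{13}$$

Since $x_lA_j+B_j=\nu+g(\rho_j)(\rho_j-r_l)/(1+r_l)$, it follows that

$$\Delta\ \ge\ \min_\pi\sum_l\Phi(\rho_{\pi(l)},r_l). \tag{14}$$

At a critical point the gradient in (10) vanishes. This proves (7), and (8) follows from (3). ∎

### 5.2 Attainment of the bound

**Claim 2**

*Fix $p$, $q$, $\varepsilon$, and a finitely supported distribution on durations $d\ge q$, with rational probabilities and mean $D>q$. Let $\rho_1,\dots,\rho_p$ be admissible and $r_1,\dots,r_p$ positive. There are a training set with this duration distribution, a one-state model $M$, and a reestimate $\bar M$ with the same mean, such that*

$$\log P(y|\bar M)-\log P(y|M)=\frac{nq}2\sum_{j=1}^p\Phi(\rho_j,r_j).$$

*The ratios of $\bar M$ are the $\rho_j$ and those of $M$ are the $r_j$, each repeated $q$ times.*

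**Proof**

Use $n$ training sequences, with lengths in the prescribed proportions. Let each be generated by one visit to the state, and give both models the same duration distribution. Then (3) is an equality.

Take $\bar\mu=0$, $\bar T=mI_p$ and $\bar\Gamma=I_q\otimes\operatorname{diag}(\rho_j)$, so that $\bar U=I$. Define $A$ and $B=I_q\otimes B^0$ by (11).

Choose $n$ so that at least $2k$ segments have length $m$ and at least $p$ have length greater than $q$. The coefficients $b$ and the residuals can be prescribed independently.

- On $2k$ segments of length $m$, let $b$ be $\pm\sqrt{nA_j/2}$ times the $j$th coordinate vector, for $j=1,\dots,k$. Elsewhere put $b=0$.
- On $p$ segments longer than $q$, choose residual scatters of rank at most one so that $EW=mqB^0$. Elsewhere put $W=0$.

At $\mu=0$ these data give $\partial f/\partial\mu=0$ and

$$f=\psi+\operatorname{tr}AX+\operatorname{tr}BU^{-1}.$$

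Hence $\bar\theta$ is critical, and $f(\theta)-f(\bar\theta)=\Delta$ whenever $\mu=0$. Put $s_j=(A_j/(1+r_j)+B_j)/\nu$ and take

$$\mu=0,\qquad T=m\operatorname{diag}(s_j),\qquad\Gamma=I_q\otimes\operatorname{diag}(r_js_j).$$

Equation (12) gives $\Delta=q\sum_j\Phi(\rho_j,r_j)$. ∎

For $q=1$, a suitable ordering gives equality in (8) for any two such lists of ratios. For every $q$, equality holds when each list is constant.

### 5.3 Necessary and sufficient conditions

Put $t=1-e$ and, for $0\le x\le1$, define

$$h(x)=\Big(E\frac1{1-tx}\Big)^{-1},\qquad\omega(x)=\nu xh(x)-x,$$

using continuity at $x=1$. Appendix B shows that $\omega$ is concave. Let $x^*$ be its largest maximiser on $[0,1]$, and put $\kappa^*=1/x^*-1$.

Let $K$ be admissible and $\kappa\ge0$, with $\kappa>0$ if $\varepsilon=0$. Call $(K,\kappa)$ **safe** if

$$K\ne\kappa\ \text{ and }\ \Phi(K,\kappa)\ge0,\qquad\text{or}\qquad K=\kappa\ge\kappa^*.$$

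**Claim 3**

*(i) Let $\bar M$ be a reestimate of $M$. Suppose that each state has a safe pair $(K,\kappa)$ such that its new ratios are at least $K$ and its old ratios at least $\kappa$. Then $P(y|\bar M)\ge P(y|M)$.*

*(ii) Suppose that $(K,\kappa)$ is not safe for a duration distribution of the kind in Claim 2. Then, in every dimension $p$, there are a training set with that distribution, a model and a reestimate which satisfy these ratio bounds and have $P(y|\bar M)<P(y|M)$.*

**Proof**

Appendix B shows that $(K,\kappa)$ is safe if and only if

$$\Phi(\rho,r)\ge0\quad\text{for all }\rho\ge K,\ r\ge\kappa. \tag{15}$$

Part (i) follows from Claim 1. If (15) fails, then by continuity it fails at a point with $r>0$. Claim 2, with all $\rho_j=\rho$ and all $r_j=r$, gives (ii). ∎

The test has the following explicit consequences.

**Claim 4**

*(i) For the exact likelihood, $\kappa^*\le1$. Thus ratios of at least 1 in both models suffice. No smaller constant suffices for all duration distributions.*

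*(ii) For the exact likelihood, a critical point with ratios at least $K>0$ minimises $f$ over the whole parameter space if $\Phi(K,0)\ge0$. With $\ell=D/m$, this holds whenever*

$$(1+K/\ell)^\ell\ \ge\ 1+\ell K. \tag{16}$$

*For fixed $s>0$, the value $K=\log\ell+\log\log\ell+s$ suffices for all large $\ell$. For fixed $s<-1$, it fails for some training sets with arbitrarily large $\ell$.*

*(iii) For the optimal-target criterion, $\kappa^*=1+2q/D$. No lower bound on the new ratios alone suffices.*

**Proof**

(i) Differentiation gives

$$\omega'(x)=\nu h(x)^2\,E\frac{1-2tx}{(1-tx)^2}-1.$$

At $x=1/2$ the numerator $1-2tx$ equals $v$. Since $\nu\ge E(1/v)$, the Cauchy–Schwarz inequality gives $\omega'(1/2)\ge0$. Hence $\kappa^*\le1$.

Conversely, take two durations $m<L$ and let the probability of $m$ tend to zero. Then $\omega'(x)$ tends to $(L/q)(1-2x(1-m/L))-1$. For any $x>1/2$ this is negative when $L$ is large. Thus $\kappa^*$ can be arbitrarily close to 1, and Claim 3(ii) applies.

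(ii) The first assertion follows from (7) and (15). Next,

$$\Phi(K,0)=\nu\log\big(1+Kg(K)/\nu\big)-E\log(1+Kd/m).$$

Here $g\ge1$ and $\nu\ge\ell$, and $\nu\log(1+K/\nu)$ increases with $\nu$. Jensen's inequality therefore gives

$$\Phi(K,0)\ge\ell\log(1+K/\ell)-\log(1+\ell K).$$

This proves that (16) suffices. For $K=\log\ell+\log\log\ell+s$, the right side is $s+o(1)$.

In the other direction, $Kg(K)\le1+K$, so

$$\Phi(K,0)\le1+K-E\log(1+Kd/m).$$

Fix $m$, give it probability $1/L$, and put the remaining probability on $L$. As $L\to\infty$ this upper bound is $1+s+o(1)$. It is eventually negative if $s<-1$, and Claim 3(ii) applies.

(iii) Here $\omega(x)=\delta x-(\delta+1)x^2$, which gives $\kappa^*=1+2/\delta$. For each admissible $K$, equation (6) shows that $\Phi(K,r)\to-\infty$ as $r\to0$. Claim 2 then supplies a decrease. ∎

For example, (16) holds with $K=5$ when $\ell=10$, and with $K=7$ when $\ell=100$.

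Part (iii) settles the status of the condition $\gamma>\tau$ in [1], with the mean given by (5). Imposed on both models, it is sufficient when $m\ge2$. It can be relaxed when $m\ge2$ and $D>2$. When $m=1$ it is insufficient even if imposed on both.

### 5.4 Solution of the reestimation equations

Keep the segment weights fixed, and let $\mathcal C_\kappa$ be the set of parameters whose ratios are at least $\kappa$. Consider the iteration

$$\theta_{j+1}=\arg\min_{\theta\in\mathcal C_\kappa}G(\theta|\theta_j). \tag{17}$$

If substituting $\theta_j$ into the right side of (5) gives a point of $\mathcal C_\kappa$, that point is $\theta_{j+1}$. Otherwise the mean is still $E\hat c$, and the variances solve a convex problem in $(\Gamma^{-1},T^{-1})$.

**Claim 5**

*Suppose that $EW\succ0$, $\kappa>0$ and $\kappa\ge\kappa^*$. Then $f$ has a unique minimiser on $\mathcal C_\kappa$, and (17) converges to it from every starting point. Any solution of (5) in $\mathcal C_\kappa$ is this minimiser. If such a solution $\bar\theta$ has ratios at least $K>\kappa$, then*

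$$\limsup_{j\to\infty}\|\theta_j-\bar\theta\|^{1/j}\ \le\ \lambda:=\frac{2(1+q/D)}{1+K}+\frac{\varepsilon q}D. \tag{18}$$

The proof is given in appendix C. For $\varepsilon=0$, the bound $\lambda$ is below 1 precisely when $K>\kappa^*$.

### 5.5 Remarks on other trajectory bases

Orthogonality can be dropped if only a sufficient condition is wanted. Let $\varepsilon=1$, and suppose that $\Omega_d=Z_d^\top Z_d\succeq\Omega\succ0$ for every duration of positive weight. Section 3.2 then holds with $C=\Omega_d^{-1}\otimes T$, and $f$ is formed accordingly.

Define ratios using $U=\Omega^{-1}\otimes T$, and let $v_d$ be the least eigenvalue of $\Omega\Omega_d^{-1}$.

**Claim 6**

*Suppose that, for each such $d$, $K$ is admissible and $(K,\kappa)$ is safe when $e\equiv v_d$ and $\nu=d/q$. If $\bar\theta$ is critical with ratios at least $K$, then $f(\bar\theta)\le f(\theta)$ for every $\theta$ with ratios at least $\kappa$.*

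**Proof**

Put $\Theta_d=\Omega^{-1}-\Omega_d^{-1}$, so that $0\preceq\Theta_d\preceq(1-v_d)\Omega^{-1}$. If $v_d=1$, let $U_d=U$. Otherwise suppose first that $\Theta_d\succ0$, and let $U_d=(\Theta_d\otimes T)/(1-v_d)$. With $\Gamma_d=S-U_d$,

$$\Gamma+C=\Gamma_d+v_dU_d,\qquad U_d\preceq U,\qquad\Gamma_d\succeq\Gamma.$$

The segments of duration $d$ therefore contribute a function of the form (2) in $(\Gamma_d,U_d)$, up to a constant. Its ratios obey the same lower bounds, and $U_d^{-1}$ is linear in $Y$. By (10), (14) and (15), its value at $\xi$ is at least that of its tangent at $\bar\xi$.

For singular $\Theta_d$ with $v_d<1$, apply this argument to $(1-s)\Theta_d+s(1-v_d)\Omega^{-1}$ and let $s\downarrow0$. Finally average over $d$. The averaged gradient vanishes because $\bar\theta$ is critical. ∎

## 6 Conclusions

For orthogonal trajectory bases and admissible new ratios, the worst-case effect of reestimation is governed by the scalar function $\Phi$. It identifies the ratio bounds which prevent a loss of probability. Under the exact likelihood it also gives a certificate of global optimality, with a threshold logarithmic in relative segment duration.

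The optimality established here concerns the auxiliary function. It concerns the likelihood itself when the segmentation is known, as in a random coefficient model. No claim is made that repeated Baum–Welch steps reach the global maximum when the segmentation is hidden.

## A Proof of the matrix inequality

Each $x_lA+B$ is positive definite. Hence $J(R)\to\infty$ as $R$ becomes singular or unbounded, and $J$ attains its minimum. At a minimiser, differentiation gives

$$R_j^\top(x_lA+B)R_l=\begin{cases}\nu&j=l,\\0&j\ne l.\end{cases} \tag{19}$$

Interchanging $j$ and $l$ shows that $R_j^\top AR_l=0$ whenever $x_j\ne x_l$. An orthogonal transformation among columns with a common value of $x_l$ changes none of $J$, $U$ and $X$. It may therefore be assumed that $R^\top AR=\operatorname{diag}(\alpha_l)$.

By (19), $R^\top BR=\operatorname{diag}(\beta_l)$, with $x_l\alpha_l+\beta_l=\nu$. Consequently

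$$A^{-1}BR_l=(\beta_l/\alpha_l)R_l, \tag{20}$$

so $\beta_l/\alpha_l=B_{\pi(l)}/A_{\pi(l)}$ for some permutation $\pi$. It follows that

$$\det RR^\top=\prod_l\frac{\alpha_l}{A_{\pi(l)}}=\prod_l\frac\nu{x_lA_{\pi(l)}+B_{\pi(l)}}.$$

The first sum in $J$ equals $k\nu$ by (19). This proves (13). ∎

## B Proof of the scalar test

### B.1 Equivalence of safety and (15)

The argument uses only $0\le e\le1$ and admissibility, together with $e>0$ when $\kappa=0$. First, $h'=-h^2E[t/(1-tx)^2]\le0$. By Cauchy–Schwarz,

$$h''=2h^3\Big(E\frac t{(1-tx)^2}\Big)^2-2h^2E\frac{t^2}{(1-tx)^3}\le0.$$

Hence $\omega''=\nu(2h'+xh'')\le0$, strictly unless $t\equiv0$.

Write $a=1/(1+\rho)$, $x=1/(1+r)$ and $F(a,x)=\Phi(\rho,r)$. Since $g(\rho)=1/h(a)$, admissibility means $\omega(a)\ge0$. In particular $x^*>0$. Also

$$\frac{d}{dx}E\log(r+e)=-\frac\nu{x+\omega(x)},$$

and the first logarithm in (6) has argument $(x+\omega(a))/(a+\omega(a))$. Therefore

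$$F(a,x)=\nu\int_a^x\Big(\frac1{u+\omega(a)}-\frac1{u+\omega(u)}\Big)\,du.$$

If $t\equiv0$, then $\omega$ is nondecreasing, $\kappa^*=0$ and $F\ge0$, so the equivalence holds. Otherwise $\omega$ is strictly concave, and the integral gives four facts.

1. If $a\ne x$ and both are at most $x^*$, then $F>0$.
2. If $a\ne x$ and both are at least $x^*$, then $F<0$.
3. The derivative $\partial_xF$ has the sign of $\omega(x)-\omega(a)$.
4. The derivative $\partial_aF$ has the sign of $\omega'(a)(a-x)$.

Put $a_0=1/(1+K)$ and $x_0=1/(1+\kappa)$. Facts 1 and 2 settle the case $a_0=x_0$. If $a_0\ne x_0$, condition (15) clearly implies safety. For the converse, suppose $F(a_0,x_0)\ge0$. By fact 2, the smaller of $a_0$ and $x_0$ is below $x^*$.

**Case 1: $a_0<x_0$.** For $a\le a_0$, fact 4 gives $F(a,x_0)\ge F(a_0,x_0)\ge0$. By fact 3, $F(a,\cdot)$ decreases to zero at $a$, then increases, and then possibly decreases. It is therefore nonnegative on $(0,x_0]$.

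**Case 2: $x_0<a_0$.** If $\omega(x_0)\ge\omega(a_0)$, strict concavity and fact 3 would give $F(a_0,x_0)<0$. Hence $\omega(x)\le\omega(x_0)<\omega(a_0)$ for $x\le x_0$, and so $F(a_0,x)\ge F(a_0,x_0)\ge0$. By fact 4, $F(\cdot,x)$ decreases to zero at $x$, increases up to $x^*$, and decreases thereafter. It is therefore nonnegative on $(0,a_0]$.

In both cases (15) holds. ∎

### B.2 The case of equality

Suppose that $\nu>1$ and that all $\rho_j$ and $r_l$ are at least $\kappa^*$. Then $\omega$ is strictly increasing on $[0,x^*]$, so these ratios are admissible and fact 1 holds, even if $t\equiv0$. Hence $\Delta\ge0$ for every $R$. It will be shown that $\Delta=0$ implies $(\Gamma,U)=(\bar\Gamma,\bar U)$.

If $\Delta=0$, then $R$ minimises $J$. Appendix A gives $\sum_l\Phi(\rho_{\pi(l)},r_l)=0$, so $r_l=\rho_{\pi(l)}$ for every $l$.

Now $B_j/A_j=\omega(1/(1+\rho_j))$ determines $\rho_j$. By (20), $R_l$ is therefore supported on the coordinates $j$ with $\rho_j=r_l$. On these coordinates $x_lA_j+B_j=\nu$, so (19) says that $R$ is orthogonal. Thus $U=I=\bar U$ and $X=\bar X$, as required. ∎

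## C Proof of Claim 5

### C.1 Convergence

The limit point argument below is the standard one for EM [11]. Inequality (10) identifies the limit as a global minimiser on $\mathcal C_\kappa$.

Since $EW\succ0$, some duration exceeds $q$, and so $\nu>1$. After minimisation over $\mu$, the function $G$ is strictly convex in $(\Gamma^{-1},T^{-1})$. The convex constraint $\Gamma^{-1}\preceq U^{-1}/\kappa$ and the term $\operatorname{tr}T^{-1}EW$ make its sublevel sets compact. Thus (17) is well defined.

The sublevel sets of $f$ in $\mathcal C_\kappa$ are also compact. Indeed,

$$\psi\ge\sum_l\log r_l+\nu\log\det U,\qquad r_l\ge\kappa.$$

A bound on $f$ therefore confines $T$ to a compact set of positive definite matrices. It then bounds the ratios, and finally $\mu$.

By (4), $f(\theta_j)$ is nonincreasing for $j\ge1$, so it converges. For every $\theta\in\mathcal C_\kappa$,

$$f(\theta_{j+1})-f(\theta_j)\le G(\theta|\theta_j)-G(\theta_j|\theta_j).$$

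Any limit point $\bar\theta$ therefore minimises $G(\cdot|\bar\theta)$ on $\mathcal C_\kappa$.

In the coordinates $\xi$, the set $\mathcal C_\kappa$ is convex, being given by $0\prec X\preceq U^{-1}/(1+\kappa)$. Since $f$ and $G(\cdot|\bar\theta)$ have the same gradient at $\bar\theta$,

$$\langle\nabla_\xi f(\bar\theta),\xi-\bar\xi\rangle\ge0\quad\text{throughout }\mathcal C_\kappa.$$

By (10) and B.2, $\bar\theta$ is the unique minimiser of $f$ on $\mathcal C_\kappa$. All limit points coincide, so the sequence converges. The same argument applies to any critical point in $\mathcal C_\kappa$.

### C.2 The rate

It may be assumed that $\lambda<1$, which implies $K>1$. Near $\bar\theta$ the constraint is inactive, and (17) is the smooth map given by (5).

Let $\mathcal H$ and $\mathcal G$ be the Hessians of $f$ and $G(\cdot|\bar\theta)$ at $\bar\theta$. Differentiating the identity $\nabla_1G(\theta|\theta)=\nabla f(\theta)$, where $\nabla_1$ acts on the first argument, shows that the mixed derivative of $G$ is $\mathcal H-\mathcal G$. The Jacobian of the map is therefore $I-\mathcal G^{-1}\mathcal H$, as in [6]. By (4), $\mathcal H\preceq\mathcal G$. It suffices to prove $\mathcal H\succeq(1-\lambda)\mathcal G$, since the spectral radius of the Jacobian bounds the left side of (18).

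Normalise so that $\bar U=I$ and $\bar\Gamma=\operatorname{diag}(\rho_j)$. Let dots denote derivatives along a straight line in $\xi$, and put

$$u_{jl}=\dot\Gamma_{jl}/\sqrt{\rho_j\rho_l},\qquad z_{jl}=\dot U_{jl}.$$

As quadratic forms, by direct differentiation and by (10) respectively,

$$\mathcal G=2\dot\mu^\top\bar\Gamma^{-1}\dot\mu+\sum_{j,l}(u_{jl}^2+\delta z_{jl}^2),\qquad
\mathcal H\ge2\dot\mu^\top\bar S^{-1}\dot\mu+\ddot\psi.$$

The mean terms satisfy the required inequality, since $\bar S^{-1}\succeq\frac K{1+K}\bar\Gamma^{-1}$ and $\lambda\ge1/(1+K)$.

Write $N=S-tU$ and $N_j=\rho_j+e$. Along the line, $\ddot N=2\dot S\bar S^{-1}\dot S-2t\dot U^2$. Use the identity

$$\frac{\dot S_{jl}^2}{1+\rho_l}-tz_{jl}^2=\frac{\dot N_{jl}^2}{N_l}-\frac{t(\dot\Gamma_{jl}-\rho_lz_{jl})^2}{N_l(1+\rho_l)}.$$

With the indices on $u$ and $z$ suppressed, this gives

$$\ddot\psi=\sum_{j,l}E\Big[(\alpha u+\beta z)^2-\frac{2t\alpha^2\big(u-\sqrt{\rho_l/\rho_j}\,z\big)^2}{1+\rho_l}+(\delta-\varepsilon)z^2\Big], \tag{21}$$

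where $\alpha=\sqrt{\rho_j\rho_l/(N_jN_l)}$ and $\beta=e/\sqrt{N_jN_l}$.

Put $\lambda_0=2(1+1/\delta)/(1+K)$. By Cauchy–Schwarz, and because $\delta K\ge1$,

$$\frac{2(u-\sqrt{\rho_l/\rho_j}\,z)^2}{1+\rho_l}\le\frac{2(1+\rho_l/(\delta K))}{1+\rho_l}(u^2+\delta z^2)\le\lambda_0(u^2+\delta z^2).$$

**Case 1: $\varepsilon=0$.** Here $\alpha=t=1$ and $\beta=0$. Each bracket in (21) is at least $(1-\lambda_0)(u^2+\delta z^2)$, and $\lambda=\lambda_0$.

**Case 2: $\varepsilon=1$.** The form $u^2+z^2-(\alpha u+\beta z)^2$ is nonnegative, since $\alpha^2+\beta^2\le1$. Bounding it by its trace relative to $u^2+\delta z^2$ shows that it is at most $(1-\alpha^2+1/\delta)(u^2+\delta z^2)$. Each bracket in (21) is therefore at least

$$\big(\alpha^2(1-t\lambda_0)-1/\delta\big)(u^2+\delta z^2).$$

Finally,

$$\frac{1-t\lambda_0}{1-\lambda_0}=1+\frac{e\lambda_0}{1-\lambda_0}\ge1+\frac{2e}{K-1}\ge\Big(1+\frac eK\Big)^2\ge\alpha^{-2}.$$

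The coefficient is thus at least $1-\lambda_0-1/\delta=1-\lambda$. ∎
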